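# A SLACK-ADAPTIVE AUGMENTED LAGRANGIAN FRAMEWORK WITH INSTANCE-OPTIMAL SAMPLING OF NONSMOOTH STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study convex programs with $m$ nonsmooth expectation-valued constraints. General guarantees for this class charge order $\epsilon^{-2}$ samples for every constraint. We develop an augmented Lagrangian (AL) scheme that charges each constraint according to its slack at the most favorable $\epsilon$-solution, without knowing that solution or its slacks. The bound is dimension-free and needs only finite variances. Under Gaussian noise, its statistical term is necessary on every individual instance, and its other terms are necessary in the worst case for a given slack profile. The upper and lower bounds agree up to logarithms and a factor depending on the Lagrange multiplier.

## 1 INTRODUCTION

This paper concerns the program

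$$\min_{x\in\mathcal X}\left\{f(x)\triangleq\mathbb E[\tilde f(x,\xi)]\ \middle|\ g_j(x)\triangleq\mathbb E[\tilde g_j(x,\xi)]\le0,\ j=1,\dots,m\right\},\tag{P}$$

where all functions are convex and possibly nonsmooth. An *$\epsilon$-solution* is a point $x\in\mathcal X$ with $f(x)\le f^*+\epsilon$ and $\max_jg_j(x)\le\epsilon$, where $f^*$ is the optimal value. We count one oracle call for each sampled value or subgradient of a single function. This cost is natural when the constraints refer to different scenarios, populations or simulations. In such models most constraints are often inactive at the solution, but one does not know which.

Throughout, $D$ bounds the diameter of $\mathcal X$, $G^2$ bounds the second moments of sampled subgradients, $\nu_j^2$ bounds the variance of a sampled value of $g_j$, and $\kappa\triangleq GD/\epsilon$.

### 1.1 Prior Research

(a) **Augmented Lagrangian methods.** Zhang and Shanbhag (2024) analyze a smoothed AL scheme for (P). With a constant penalty, they obtain dual suboptimality $\mathcal O(1/K)$ and primal suboptimality and infeasibility $\mathcal O(1/\sqrt K)$ after $K$ iterations. Their batch sizes satisfy $\sum_kM_k^{-1/2}<\infty$, so $K$ multiplier updates use $\Omega(mK^3)$ calls. Their primal guarantee therefore needs at least order $m\epsilon^{-6}$ calls, and they leave the cost of the subproblems open. Faster outer rates are known for deterministic data (Xu 2021; He 2026).

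(b) **Worst-case complexity.** Stochastic primal-dual and linearized AL schemes take $\mathcal O(\epsilon^{-2})$ iterations, each of which samples all constraints (Boob et al. 2023; Zhang et al. 2022). For minimizing the maximum of $m$ expected losses with values in $[0,B]$, Soma et al. (2022) use $\mathcal O(\kappa^2+mB^2\epsilon^{-2}\log m)$ calls. Linear growth in $m$ is unavoidable in the worst case (Soma et al. 2022; Abronin et al. 2026). With exact values, the complexity of minimizing a maximum is $m\kappa^{2/3}+\kappa^2$ up to logarithms (Carmon et al. 2021; Asi et al. 2021).

(c) **Instance-dependent complexity.** Testing the feasibility of a fixed point is a thresholding bandit problem, whose cost is a sum of inverse squared gaps (Locatelli et al. 2016). Zheng et al. (2018) prove gap-dependent bounds for linear programs with a known matrix and a noisy right-hand side. Closest to our aim, Nguyen et al. (2024) reduce the dependence on $m$ for the maximum of expected losses. They assume that at *every* point of the domain a few losses exceed the others by a margin.

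**Gap:** We know of no scheme for general instances of (P) whose cost is governed by the slacks at a single solution.

### 1.2 Contributions and Organization

Let $\mathcal X_\epsilon$ be the set of $\epsilon$-solutions and let $s_j(x)\triangleq\epsilon+[-g_j(x)]_+$. With high probability, our scheme finds an $\epsilon$-solution in

$$\tilde{\mathcal O}\left((1+\|\lambda^*\|_1)^2\left[\kappa^2+\min_{x\in\mathcal X_\epsilon}\sum_{j=1}^m\left(1+\frac{\nu_j^2}{s_j(x)^2}+\Big(\frac{GD}{s_j(x)}\Big)^{2/3}\right)\right]\right)\tag{1}$$

calls (Theorem 9). Here $\lambda^*$ is any Lagrange multiplier, and the scheme does not need to know it. Given a bound on $\|\lambda^*\|_1$, the same budget yields dual suboptimality $\mathcal O(\epsilon)$ (Proposition 10). The variance term in (1) is necessary on each instance with Gaussian noise (Theorem 11). The other terms cannot be removed either (Proposition 12).

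For example, let $G=D=\nu_j=1$ and suppose the multiplier is bounded.

- Let $m=\epsilon^{-2}$, and let all but $\mathcal O(1)$ constraints have constant slack at some optimal point. Then (1) is $\tilde{\mathcal O}(\epsilon^{-2})$, while the stochastic bounds in (b) give $\epsilon^{-4}$. Even the exact-value bound in (b) gives $\epsilon^{-8/3}$.
- Let $m=1/\epsilon$ and let the slacks be $j/m$, so that no margin separates the constraints. Then (1) is again $\tilde{\mathcal O}(\epsilon^{-2})$, while the stochastic bounds give $\epsilon^{-3}$.

Several ingredients are borrowed. These are exponential multipliers (Tseng and Bertsekas 1993), a separate penalty for each constraint (Powell 1969), and a search over objective levels (see Lin et al. 2020). Sampling constraints inside a small ball is due to Carmon et al. (2021), and the rejection sampler adapts that of Asi et al. (2021). Our averaging step is a multiscale relative of Lookahead (Zhang et al. 2019). Paying for model updates through a bound on movement appears in Karmarkar et al. (2025). The new elements are an AL solver that treats each constraint at its own accuracy, and a rule that learns these accuracies.

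Section 2 states the schemes, Section 3 proves the upper and lower bounds, and Section 4 discusses limitations.

## 2 A SLACK-ADAPTIVE STOCHASTIC AUGMENTED LAGRANGIAN FRAMEWORK

Let $\mathcal D_0(\lambda)\triangleq\min_{x\in\mathcal X}\{f(x)+\lambda^\top g(x)\}$. A Lagrange multiplier is a vector $\lambda^*\ge0$ such that

$$f(x)+(\lambda^*)^\top g(x)\ge f^*\qquad\text{for all }x\in\mathcal X.\tag{2}$$

**Assumption 1** (a) The set $\mathcal X\subseteq\mathbb R^n$ is convex and compact with diameter at most $D$, and (P) is feasible. (b) A first-order call to $f$ or $g_j$ at $x\in\mathcal X$ returns a vector whose mean is a subgradient at $x$ and whose second moment is at most $G^2$. (c) A zeroth-order call to $g_j$ at $x\in\mathcal X$ returns a number with mean $g_j(x)$ and variance at most $\nu_j^2$. (d) Each call uses fresh randomness, and $G$, $D$, $\nu_j$ are known.

By (b), all functions are $G$-Lipschitz on $\mathcal X$. We fix $0<\epsilon\le GD$ and a failure probability $0<\delta\le0.1$.

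**Definition 1** Let $c_j(d)\triangleq1+(\nu_j/d)^2+(GD/d)^{2/3}$, and set

$$\mathcal H(\epsilon)\triangleq\min_{x\in\mathcal X_\epsilon}\sum_{j=1}^m\frac{\nu_j^2}{s_j(x)^2},\qquad\mathcal C(\epsilon)\triangleq\kappa^2+\min_{x\in\mathcal X_\epsilon}\sum_{j=1}^mc_j(s_j(x)).$$

The notation $\tilde{\mathcal O}$ hides a universal constant times a universal power of $L\triangleq\log\big((\kappa^2+\sum_jc_j(\epsilon))/\delta\big)$.

**Remark** The oracles of Zhang and Shanbhag (2024) sample smoothings that underestimate $f$ and $g_j$ by at most $\eta\beta$. If $G$ and $\nu_j$ are uniform in $\eta$, our scheme can be run on these smoothings with one small fixed $\eta$. By (2), smoothing lowers the optimal value by at most $(1+\|\lambda^*\|_1)\eta\beta$. Once this is at most $\epsilon/2$, every $\epsilon$-solution of the smoothed problem lies in $\mathcal X_{2\epsilon}$, and the smoothed problem has complexity measure at most $\mathcal C(\epsilon/2)$. Their Slater condition bounds its multipliers uniformly in $\eta$.

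The framework has an inner and an outer scheme. The inner scheme receives a convex function $F$, finitely many convex functions $h_j$, and weights $w_j>0$ with $\sum_jw_j=1$. The oracles of $h_j$ satisfy Assumption 1(b)–(d) with constants $G_j$ and $\sigma_j$. The first-order oracle of $F$ has constant $G_F$.

Let $I$ be the least positive integer such that, for every $j$,

$$4^i\ge\max\{(G_jD)^{2/3},\,18I\sigma_j^2\}$$

holds at $i=I$. Let $i(j)$ be the least positive $i$ for which it holds. For $i=1,\dots,I$, define the block $B_i=\{j:i(j)=i\}$, its penalty $\rho_i=4^{-i}$ and its radius $r_i=2^{-i}D$. Then

$$G_jr_i\le1/\rho_i\quad\text{and}\quad\rho_i^2\sigma_j^2\le\chi_i\triangleq\rho_i/(18I)\qquad(j\in B_i).\tag{3}$$

Put $\bar G=G_F+I\max_jG_j$ and $S=\sum_j4^{i(j)}$. Let $T$ be the least positive multiple of $4^I$ with $T\ge(I+1)\bar G^2D^2$, and let $\gamma=(I+1)D^2/T$. Let $J$ be the least odd integer with $4^J\ge10ST$. We use a dummy index $\varnothing$ with $h_\varnothing\equiv0$.

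> **Multilevel AL scheme (ML-AL).** Start from $x_1=z_1=\dots=z_I\in\mathcal X$ and $U=0$. For $t=1,\dots,T$:
>
> **[1]** Each block $i$ without an open epoch opens one. For $j\in B_i$, it sets $a_j$ to the median of $J$ samples of $h_j(z_i)$. During this epoch, $\hat h_j(x)$ denotes a fresh sample of $h_j(x)$ clipped to $[a_j-3/\rho_i,\,a_j+3/\rho_i]$.
>
> **[2]** Each block draws an index $j_{t,i}$ by rejection. It proposes $j\in B_i$ with weight $w_je^{(1-\rho_i)U_j+\rho_ia_j}$, or $\varnothing$ with weight $1$. It accepts $j$ with probability $e^{\rho_i(\hat h_j(x_t)-a_j)-3}$ and $\varnothing$ with probability $e^{-3}$, and repeats until acceptance.
>
> **[3]** Let $v_t$ be the sum of fresh sampled subgradients of $F,h_{j_{t,1}},\dots,h_{j_{t,I}}$ at $x_t$. Set $x=\Pi_{\mathcal X}(x_t-\gamma v_t)$. While $\|x-z_i\|>r_i$ for some $i$, replace both $x$ and $z_i$ by their midpoint. Set $x_{t+1}=x$.
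>
> **[4]** Block $i$ closes its epoch if $z_i$ has moved, if the epoch has lasted $\rho_iT$ steps, or if $t=T$. Let $\tau$ be the length of the epoch, $y$ the mean of $x_{t-\tau+1},\dots,x_t$, and $\theta=\tau/(T+t)$. On closing, set $U_j\leftarrow(1-\theta)U_j+\theta\hat h_j(y)$ for $j\in B_i$.
>
> Return $\bar x=\frac1T\sum_{t=1}^Tx_t$ and $\bar\pi$, where $\bar\pi_j$ is the fraction of steps at which $j$ was drawn. Abort if the number of calls would exceed $5000I(JS+T)$.

To see the AL structure, define for vectors indexed by $B_i$

$$\Phi_i(b)\triangleq\log\Big(1+\sum_{j\in B_i}w_je^{b_j}\Big),\qquad\mathcal A_i(b)\triangleq\Phi_i(U)+\frac{\Phi_i((1-\rho_i)U+\rho_ib)-\Phi_i(U)}{\rho_i}.$$

The function $F(x)+\sum_i\mathcal A_i(h(x))$ is a damped exponential AL with multipliers $\nabla\Phi_i(U)$ and constant penalties $\rho_i$. Steps [2] and [3] take a stochastic subgradient step on it, and step [4] updates the multipliers.

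The outer scheme treats the objective as one more constraint. Fix $x^0\in\mathcal X$, and for a level $v$ let $g_0(x)\triangleq f(x)-f(x^0)-v$. Sample a subgradient of $f$ at a uniform point of the segment $[x^0,x]$, and take its inner product with $x-x^0$. The result is an unbiased estimate of $f(x)-f(x^0)$. Hence $g_0$ has a zeroth-order oracle with $\nu_0\triangleq GD$, and we define $c_0$ accordingly. Set

$$e_k=2^{-k}\max_{0\le j\le m}\nu_j,\quad K=\lceil\log_2(6e_0/\epsilon)\rceil,\quad A=108+4\log K,\quad P=16K\big(24+\log(2m+2)\big).$$

Then $\epsilon/12\le e_K\le\epsilon/6$. Let $R$ be the least positive integer with $2K(K+1)(1+R(m+1))2^{-R}\le\delta$. Both $K$ and $R$ are $\mathcal O(L)$.

We use the median-of-means estimator (Nemirovski and Yudin 1983). From $\mathcal O(R(1+\nu^2/a^2))$ samples of variance at most $\nu^2$, it estimates their mean within $a$, except with probability $2^{-R}$.

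> **Slack-adaptive AL scheme (SA-AL).** To *test* a level $v$, set the tolerances $d_j=e_0$ for $j=0,\dots,m$. For rounds $k=0,\dots,K-1$:
>
> **[1]** Let $C_k=\sum_{j=0}^mc_j(d_j)$. For each $\alpha\in\{0,A\}$, run (ML-AL) $R$ times with $F=0$ and the following $2m+2$ functions, where $j=0,\dots,m$:
>
> $$Pg_j/d_j\ \text{ with weight }\frac1{2m+2},\qquad g_j/d_j+\alpha\ \text{ with weight }\frac{c_j(d_j)}{2C_k}.$$
>
> **[2]** For each returned point $y$ and each $j$, compute a median-of-means estimate $\hat g_j(y)$ with accuracy $d_j/(8K)$. Call $y$ *admissible* if $\hat g_j(y)\le3d_j/(8K)$ for all $j$. Let $\mathcal T(y)=\{j:\hat g_j(y)>-2d_j\}$.
>
> **[3]** If no point is admissible, reject $v$. Otherwise choose an admissible $y$ that minimizes $\sum_{j\in\mathcal T(y)}c_j(d_j)$. Set $x^{k+1}=(x^k+y)/2$, and halve $d_j$ for $j\in\mathcal T(y)$.
>
> If all rounds are completed, accept $v$ with the point $x^K$.
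>
> First test $v=GD$, and report infeasibility if it is rejected. Then bisect $[-GD,GD]$ until its length is at most $\epsilon/2$. An accepted midpoint becomes the upper end, and a rejected one becomes the lower end. Return the point $\hat x$ of the last accepted level.

In step [1], the first copy of $g_j$ keeps its violation small relative to $d_j$. The second copy rewards slack in proportion to the current cost of that constraint. This reward steers the scheme toward solutions that are cheap to verify.

## 3 RATE ANALYSIS OF THE SLACK-ADAPTIVE SCHEME

### 3.1 Preliminary Results

This subsection concerns an *idealized run* of (ML-AL). It never aborts, and each $a_j$ is projected onto $[h_j(z_i)-1/\rho_i,\,h_j(z_i)+1/\rho_i]$ when it is computed. Proposition 5 returns to the actual run.

**Lemma 2** Let $j\in B_i$, and let $x\in\mathcal X$ lie within $r_i$ of the point at which $a_j$ was computed. Conditionally on the past, $\omega\triangleq\rho_i(\hat h_j(x)-h_j(x))$ satisfies

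$$|\log\mathbb E[e^{\vartheta\omega}]|\le6|\vartheta|\chi_i\qquad\text{for }|\vartheta|\le1.$$

*Proof.* By (3), $|a_j-h_j(x)|\le2/\rho_i$. The clipping interval therefore contains $h_j(x)\pm1/\rho_i$ and lies within $5/\rho_i$ of $h_j(x)$. Let $\omega'$ be the scaled error before clipping. Then

$$|\omega|\le\min\{5,|\omega'|\},\qquad|\omega-\omega'|\le[|\omega'|-1]_+\le(\omega')^2/4.$$

Thus $\mathbb E[\omega^2]\le\chi_i$ and $|\mathbb E[\omega]|\le\chi_i/4$. The upper bound follows from $e^u\le1+u+5.75u^2$ for $|u|\le5$. The lower bound follows from Jensen's inequality. □

Every iterate of an epoch lies within $r_i$ of that epoch's anchor $z_i$, and so does the mean $y$. Lemma 2 therefore covers all clipped samples.

Let $E_i$ be the total number of midpoint operations on $z_i$, and define

$$M\triangleq\frac{\sum_i\rho_iE_i}{4(I+1)},\qquad\ell_t\triangleq F+\sum_ih_{j_{t,i}}.$$

Note that $\frac1T\sum_t\ell_t=F+\bar\pi^\top h$.

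**Lemma 3 (Primal steps)** The loop in step [3] terminates, and

$$\mathbb E\Big[\frac1T\sum_t\ell_t(x_t)-\min_{\mathcal X}(F+\bar\pi^\top h)+M\Big]\le2.$$

*Proof.* For $u\in\mathcal X$, consider $\Psi=\|x-u\|^2+\sum_i\|z_i-u\|^2$. Initially $\Psi\le(I+1)D^2=\gamma T$. The projected step increases $\Psi$ by at most $-2\gamma v_t^\top(x_t-u)+\gamma^2\|v_t\|^2$. A midpoint operation on $z_i$ decreases it by $\|x-z_i\|^2/2>\rho_iD^2/2$. Since $\Psi\ge0$, the loop terminates, and for all $u$ simultaneously,

$$\sum_tv_t^\top(x_t-u)+TM\le\frac T2+\frac\gamma2\sum_t\|v_t\|^2.$$

The right side has expectation at most $T$, because $\mathbb E\|v_t\|^2\le\bar G^2$ and $\gamma\bar G^2\le1$.

Let $\bar v_t$ be the mean of $v_t$ given the past and the indices drawn at step $t$. It is a subgradient of $\ell_t$ at $x_t$. With $\zeta_t=\bar v_t-v_t$,

$$\sum_t(\ell_t(x_t)-\ell_t(u))\le\sum_tv_t^\top(x_t-u)+\sum_t\zeta_t^\top(x_t-x_1)+D\Big\|\sum_t\zeta_t\Big\|.$$

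The middle sum has mean zero. The last term has mean at most $D\bar G\sqrt T\le T$. Choose $u$ to minimize $F+\bar\pi^\top h$ and combine the two displays. □

**Lemma 4 (Multiplier steps)** Fix a block $i$ and a deterministic vector $b$, with $b_\varnothing=0$. If $U^{\rm f}$ is the final value of $U$, then

$$\mathbb E\Big[\frac1T\sum_t\big(h_{j_{t,i}}(x_t)-b_{j_{t,i}}\big)\Big]\ge2\,\mathbb E[\Phi_i(U^{\rm f})]-\Phi_i(0)-\Phi_i(b)-\frac1I.$$

*Proof.* We drop the subscript $i$. The function $\Phi$ is convex, nondecreasing, and $1$-Lipschitz in $\|\cdot\|_\infty$. Convexity gives $\mathcal A(b)\le\Phi(b)$.

At step $t$, put $V=(1-\rho)U+\rho h(x_t)$ and $V'=(1-\rho)U+\rho b$. Let $\beta_j=\log\mathbb E[e^{\omega_j}]$, where $\omega_j$ is the error of Lemma 2 at $x_t$. Then $\|\beta\|_\infty\le6\chi$. The sampler returns $j$ with probability proportional to $w_je^{V_j+\beta_j}$, and $\varnothing$ with probability proportional to $1$. Its probabilities on the block are therefore $\pi=\nabla\Phi(V+\beta)$. By convexity,

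$$\rho\,\pi^\top(h(x_t)-b)\ge\Phi(V+\beta)-\Phi(V'+\beta)\ge\Phi(V)-\Phi(V')-12\chi.$$

Dividing by $\rho$ and using $\mathcal A(b)\le\Phi(b)$ yields

$$\pi^\top(h(x_t)-b)\ge\mathcal A(h(x_t))-\Phi(b)-12\chi/\rho.\tag{4}$$

Now consider an update $U\to U^+$ at time $t$, conditionally on everything before its samples. We have $\theta\le\rho$. Jensen's inequality, Lemma 2 with $\vartheta=\theta/\rho$, and convexity of $\Phi$ give

$$\mathbb E[\Phi(U^+)]\le\Phi((1-\theta)U+\theta h(y))+\frac{6\theta\chi}\rho\le(1-\theta)\Phi(U)+\theta\mathcal A(h(y))+\frac{6\theta\chi}\rho.$$

The function $\mathcal A\circ h$ is convex and is unchanged during the epoch. Multiplying by $T+t$, we obtain

$$(T+t)\,\mathbb E[\Phi(U^+)]-(T+t-\tau)\Phi(U)\le\sum_{t'=t-\tau+1}^t\mathcal A(h(x_{t'}))+\frac{6\tau\chi}\rho.$$

Sum over the epochs, of which there are at most $T$, and take expectations. The left side telescopes to $2T\,\mathbb E[\Phi(U^{\rm f})]-T\Phi(0)$. The claim follows from (4) and $18\chi/\rho=1/I$. □

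### 3.2 Rate Analysis Under Constant Penalties

For an output $(\bar x,\bar\pi)$ of (ML-AL) and a vector $b$, define

$$W\triangleq\log\Big(1+\sum_jw_je^{h_j(\bar x)/4}\Big),\qquad\mathrm{Gap}_b\triangleq F(\bar x)+\bar\pi^\top b-\min_{\mathcal X}(F+\bar\pi^\top h)+2W.$$

**Proposition 5 (Inner scheme)** Let

$$N=(G_FD)^2+\max_j(G_jD)^2+\sum_j\big(1+\sigma_j^2+(G_jD)^{2/3}\big).$$

(a) (ML-AL) makes $\mathcal O(N\log^4(2N))$ calls.

(b) Suppose that $\sum_jw_je^{b_j}\le5$ and that $\mathrm{Gap}_b\ge-1$ for all $\bar x\in\mathcal X$ and $\bar\pi\ge0$. With probability at least $1/2$, (ML-AL) returns an output with $\mathrm{Gap}_b\le48$.

(c) Suppose that $F=0$ and $\sum_jw_je^{h_j(u)}\le5$ for some $u\in\mathcal X$. With probability at least $1/2$, (ML-AL) returns an output with $W\le24$.

*Proof.* (a) The definitions give $I,J=\mathcal O(\log(2N))$, $S=\mathcal O(IN)$ and $T=\mathcal O(I^3N)$. Substitute these into the abort threshold.

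(b) Consider the idealized run first. For $j\in B_i$, step [4] gives $U_j^{\rm f}=\frac1{2T}\sum\tau\hat h_j(y)$, where the sum is over the epochs of block $i$. By convexity,

$$U_j^{\rm f}\ge\tfrac12h_j(\bar x)+Z_j,\qquad Z_j\triangleq\sum\frac{\tau\,\omega_j}{2T\rho_i},$$

where $\omega_j$ is the error of the closing sample. Each length $\tau$ is known before that sample is drawn and is at most $\rho_iT$. The lengths sum to $T$. Successive conditioning and Lemma 2 give $\mathbb E[e^{-Z_j}]\le e^{3\chi_i/\rho_i}\le e^{1/6}$.

Since $e^{h_j(\bar x)/4}\le e^{U_j^{\rm f}}+e^{-Z_j}$ and $\log(1+\cdot)$ is subadditive and concave,

$$\mathbb E[W]\le\sum_i\mathbb E[\Phi_i(U^{\rm f})]+\log(1+e^{1/6})\le\sum_i\mathbb E[\Phi_i(U^{\rm f})]+1.$$

Moreover, $\sum_i\Phi_i(0)\le1$ and $\sum_i\Phi_i(b)\le5$. Summing Lemma 4 over the blocks and applying Lemma 3, we obtain

$$\mathbb E[(\mathrm{Gap}_b+1)+M]\le12.$$

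Both summands are nonnegative. Hence $\mathbb P(\mathrm{Gap}_b>48)\le1/4$ and $\mathbb E[M]\le12$.

Block $i$ has at most $4^i+1+E_i\le4^i(2+8IM)$ epochs. Opening and closing one costs $(J+1)|B_i|$ calls. Each proposal is accepted with probability at least $e^{-6}$. The expected number of calls is therefore at most

$$2JS(2+96I)+(I+1+e^6I)T\le406I(JS+T).$$

By Markov's inequality, the abort threshold is exceeded with probability at most $0.1$.

Finally, a single sample errs by more than $1/\rho_i$ with probability at most $\chi_i\le1/72$. A median of $J$ samples does so with probability at most $2^J72^{-J/2}\le4^{-J}$. At most $ST$ medians are computed, so the idealizing projection changes one of them with probability at most $0.1$. If neither of these two events occurs, the actual and idealized runs coincide. The total failure probability is at most $0.45$.

(c) Take $b=h(u)$. Then $\mathrm{Gap}_b\ge2W\ge0$, and (b) applies. □

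### 3.3 Rate Analysis Under Adaptive Tolerances

Let $Q_\alpha(u)$ denote $\sum_jw_je^{h_j(u)}$ for the $2m+2$ functions used in a round of (SA-AL) with shift $\alpha$.

**Lemma 6** There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold in every executed round.

(i) If $y$ is admissible, then $g_j(y)\le d_j/(2K)$ for all $j$, and $g_j(y)\le-d_j$ for $j\notin\mathcal T(y)$.

(ii) If $Q_0(u)\le5$ for some $u\in\mathcal X$, then an admissible point is found.

(iii) If $Q_A(u)\le5$ for some $u\in\mathcal X$, then an admissible point is found and $C_{k+1}\le(1+1/K)C_k$.

Moreover, $d_j\ge e_k$ in round $k$, and $C_{k+1}\le4C_k$, on every sample path.

*Proof.* A tolerance is halved at most once per round, so $d_j\ge e_k$. Since $c_j(d/2)\le4c_j(d)$, the chosen point $y$ satisfies

$$C_{k+1}\le C_k+3\sum_{j\in\mathcal T(y)}c_j(d_j)\le4C_k.\tag{5}$$

Let $\mathcal E$ be the event that all estimates have their stated accuracy and that, whenever $\min_{\mathcal X}Q_\alpha\le5$, one of the $R$ corresponding runs returns a point with $W\le24$. There are at most $K+1$ tests of $K$ rounds each. By Proposition 5(c), a round fails with conditional probability at most $(2+2R(m+1))2^{-R}$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

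Part (i) follows from the accuracy of the estimates.

Suppose that $y$ has $W\le24$. The first copy of $g_j$ gives $Pg_j(y)/(4d_j)\le24+\log(2m+2)$, that is, $g_j(y)\le d_j/(4K)$. So $y$ is admissible. This proves (ii) and the first claim of (iii).

For $j\in\mathcal T(y)$ we have $g_j(y)>-3d_j$. When $\alpha=A$, the second copies therefore give

$$e^{(A-3)/4}\sum_{j\in\mathcal T(y)}\frac{c_j(d_j)}{2C_k}\le e^{24},\qquad\text{so}\qquad\sum_{j\in\mathcal T(y)}c_j(d_j)\le\frac{2e^{-9/4}C_k}K\le\frac{C_k}{3K}.$$

The point chosen in step [3] does at least as well, and (5) completes the proof. □

**Proposition 7 (Primal infeasibility and suboptimality)** On $\mathcal E$, the following hold.

(a) If a test completes $k\ge1$ rounds, its current tolerances satisfy

$$g_j(x^k)+\Big(1-\frac k{2K}\Big)d_j\le3e_k\qquad(j=0,\dots,m).\tag{6}$$

This part does not use the feasibility of (P).

(b) (SA-AL) returns an $\epsilon$-solution.

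*Proof.* (a) If round $0$ is completed with the point $y$, then $g_j(x^0)\le g_j(y)+GD\le2e_0$. So (6) holds at $k=0$. Assume it at $k$, and write $p_k=1-k/(2K)$. For $j\in\mathcal T(y)$, convexity and Lemma 6(i) give

$$g_j(x^{k+1})\le\frac12\Big(3e_k-p_kd_j+\frac{d_j}{2K}\Big)=3e_{k+1}-p_{k+1}\frac{d_j}2.$$

For $j\notin\mathcal T(y)$, they give

$$g_j(x^{k+1})\le\tfrac12(3e_k-p_kd_j-d_j)\le3e_{k+1}-p_{k+1}d_j.$$

In both cases (6) holds at $k+1$ with the updated tolerance.

(b) Let $v^*\triangleq f^*-f(x^0)\in[-GD,GD]$. If $v\ge v^*$, an optimal solution $x^*$ has $g_j(x^*)\le0$ for $j=0,\dots,m$. Then $Q_0(x^*)\le1$ in every round, and $v$ is accepted by Lemma 6(ii).

Thus the first test accepts, and the lower end of the bisection interval never exceeds $v^*$. The last accepted level is therefore at most $v^*+\epsilon/2$. By (6), $g_j(\hat x)\le3e_K\le\epsilon/2$ for $j=0,\dots,m$. Hence $\hat x\in\mathcal X_\epsilon$. □

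The next result is the central step. The tolerances found by the scheme cost little more than the slacks of the best $\epsilon$-solution.

**Proposition 8 (Cost of the tolerances)** Let $\lambda^*$ be a Lagrange multiplier. On $\mathcal E$, every index $k\le K$ reached in any test satisfies

$$C_k=\tilde{\mathcal O}\big((1+\|\lambda^*\|_1)^2\,\mathcal C(\epsilon)\big).$$

*Proof.* Let $x^\circ$ attain the minimum in $\mathcal C(\epsilon)$. Put $s_j=s_j(x^\circ)$ for $j\ge1$ and $s_0=\epsilon$. For the tested level $v$, let

$$\Delta=\epsilon+[v^*-v]_+,\qquad C^\sharp=A^2e^A\sum_{j=0}^mc_j(s_j).$$

Since $c_0(\epsilon)\le3\kappa^2$ and $e^A=\mathcal O(K^4)$, we have $C^\sharp=\tilde{\mathcal O}(\mathcal C(\epsilon))$. Since $x^\circ\in\mathcal X_\epsilon$,

$$g_j(x^\circ)\le\Delta\quad\text{and}\quad g_j(x^\circ)\le2\Delta-s_j\qquad(j=0,\dots,m).$$

Let $k_1$ be the least integer $k\ge0$ with $e_k<P\Delta$.

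*Indices up to $k_1$.* Consider a round $k<k_1$ with $C_k\ge C^\sharp$. Then $d_j\ge P\Delta$ for all $j$. At $x^\circ$, the first copy of $g_j$ is at most $1$, and the second copy with shift $A$ is at most $A+1-s_j/d_j$. We split $Q_A(x^\circ)$ into three parts.

- The first copies contribute at most $e/2$.
- The second copies with $s_j\ge Ad_j$ contribute at most $e/2$.
- The remaining second copies have $d_j>s_j/A$, so $c_j(d_j)\le A^2c_j(s_j)$. They contribute at most $e^{A+1}A^2\sum_jc_j(s_j)/(2C_k)\le e/2$.

Hence $Q_A(x^\circ)\le5$, and Lemma 6(iii) gives $C_{k+1}\le(1+1/K)C_k$. If instead $C_k<C^\sharp$, then $C_{k+1}\le4C^\sharp$. As $C_0\le3(m+1)\le C^\sharp$, induction yields

$$C_k\le4(1+1/K)^kC^\sharp\le11C^\sharp\qquad\text{for every reached }k\le k_1.$$

*Indices after $k_1$.* Suppose that $k>k_1$ is reached. Applying (2) at $x^k$ and using (6), we get $v^*-v\le3(1+\|\lambda^*\|_1)e_k$. Also $\epsilon\le12e_k$. Thus $\Delta\le15(1+\|\lambda^*\|_1)e_k$, and

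$$2^{k-k_1}=e_{k_1}/e_k<P\Delta/e_k\le15P(1+\|\lambda^*\|_1).$$

It follows that $C_k\le4^{k-k_1}C_{k_1}\le11(15P)^2(1+\|\lambda^*\|_1)^2C^\sharp$. Since $P=\mathcal O(L^2)$, this is the claim. □

**Theorem 9 (Overall complexity)** Suppose Assumption 1 holds and (P) has a Lagrange multiplier $\lambda^*$. With probability at least $1-\delta$, (SA-AL) makes

$$\tilde{\mathcal O}\big((1+\|\lambda^*\|_1)^2\,\mathcal C(\epsilon)\big)$$

oracle calls and returns a point $\hat x$ with

$$-\|\lambda^*\|_1\epsilon\le f(\hat x)-f^*\le\epsilon,\qquad\max_{1\le j\le m}g_j(\hat x)\le\epsilon.$$

*Proof.* The accuracy follows from Proposition 7(b) and (2). In round $k$, both copies of $g_j$ have oracle constants at most $PG/d_j$ and $P\nu_j/d_j$, and $d_j\ge\epsilon/12$. By Proposition 5(a), the $2R$ inner runs cost $\tilde{\mathcal O}(\kappa^2+C_k)$ calls. The estimates cost $\tilde{\mathcal O}(C_k)$ calls. There are at most $K(K+1)$ rounds, and Proposition 8 bounds each $C_k$. □

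**Remark** The Euclidean infeasibility used by Zhang and Shanbhag (2024) is at most $\sqrt m\,\epsilon$ at $\hat x$. For any optimal solution $x^*$ with active set $\mathcal I$,

$$\mathcal C(\epsilon)\le\kappa^2+\sum_{j\in\mathcal I}c_j(\epsilon)+\sum_{j\notin\mathcal I}c_j(|g_j(x^*)|).$$

The last sum is independent of $\epsilon$. Inactive constraints therefore add only a term polylogarithmic in $1/\epsilon$.

We turn to dual suboptimality. The augmented dual function $\mathcal D_\rho$ of Zhang and Shanbhag (2024) satisfies $\mathcal D_\rho\ge\mathcal D_0$, so the next bound also applies to their metric.

**Proposition 10 (Dual suboptimality)** Suppose in addition that a bound $\Lambda\ge\|\lambda^*\|_1$ is known. With probability at least $1-2\delta$, and within the order of calls in Theorem 9, one can also compute $\hat\lambda\ge0$ with $f^*-\mathcal D_0(\hat\lambda)\le52(2+\Lambda)\epsilon$.

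*Proof.* Work on $\mathcal E$, and let $d=(d_1,\dots,d_m)$ be the final tolerances of the last accepted test. By (6), $g_j(\hat x)\le(\epsilon-d_j)/2$. Together with (2) and $f(\hat x)\le f^*+\epsilon$, this gives

$$(\lambda^*)^\top d\le\epsilon'\triangleq(2+\Lambda)\epsilon.$$

Let $\mu=4\log(3m)$. Run (ML-AL) with $F=f/\epsilon'$, $h_j=\mu g_j/d_j$ and $w_j=1/m$. Set $\lambda_j=\mu\epsilon'\bar\pi_j/d_j$, so that $\min_{\mathcal X}(F+\bar\pi^\top h)=\mathcal D_0(\lambda)/\epsilon'$.

The definition of $W$ gives $g_j(\bar x)\le(W+1)d_j$. By (2), $f(\bar x)\ge f^*-(W+1)\epsilon'$. Therefore

$$\mathrm{Gap}_0\ge\frac{f^*-\mathcal D_0(\lambda)}{\epsilon'}-1\ge-1.$$

By Proposition 5(b), $f^*-\mathcal D_0(\lambda)\le49\epsilon'$ with probability at least $1/2$. We generate $\mathcal O(L)$ independent candidates and select one as follows.

Each candidate satisfies $\lambda^\top d\le\mu I\epsilon'$, and hence $\|\lambda\|_1\le12\mu I\epsilon'/\epsilon$. Sampling one index in proportion to $\lambda$ gives stochastic subgradients of $f+\lambda^\top g$ with second moment at most $(1+\|\lambda\|_1)^2G^2$. The projected stochastic subgradient method thus finds an $\epsilon'$-minimizer with probability at least $1/2$ in $\tilde{\mathcal O}(\kappa^2)$ calls. Run it $\mathcal O(L)$ times. At each output, estimate $f-f(x^0)$ within $\epsilon'/2$ and each $g_j$ within $d_j/(2\mu I)$.

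With high probability, the smallest estimated Lagrangian value equals $\mathcal D_0(\lambda)-f(x^0)$ up to an error in $[-\epsilon',2\epsilon']$. Choosing the candidate with the largest such value loses at most $3\epsilon'$. With $\mathcal O(L)$ repetitions in each estimate, all these steps succeed with probability at least $1-\delta$. They cost $\tilde{\mathcal O}(\kappa^2+C_K)$ calls, and Proposition 8 applies. □

### 3.4 Lower Bounds

The first bound concerns one fixed instance, and it applies even to algorithms designed for that instance. The proof uses the change-of-measure method of bandit theory (Kaufmann et al. 2016). Convexity turns the random output into a single $\epsilon$-solution.

**Theorem 11 (Instance-wise lower bound)** Fix an instance satisfying Assumption 1 whose zeroth-order samples have law $\mathcal N(g_j(x),\nu_j^2)$, with $\nu_j>0$. Suppose an algorithm has the following properties.

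(i) On this instance, it returns an $\epsilon$-solution with probability at least $1-\delta$.

(ii) If a positive constant is added to any one constraint, it returns a point violating the new constraint by more than $\epsilon$ with probability at most $\delta$. It is allowed to report infeasibility.

Then its expected number of zeroth-order calls on the fixed instance is at least $\frac1{14}\mathcal H(\epsilon)\log(1/\delta)$.

*Proof.* Let $\mathcal S$ be the event that the output $\hat x$ lies in $\mathcal X_\epsilon$. This set is convex and compact, so $x^\circ\triangleq\mathbb E[\hat x\mid\mathcal S]\in\mathcal X_\epsilon$. Put $s_j=s_j(x^\circ)$.

On $\mathcal S$, the variable $\epsilon-g_j(\hat x)$ is nonnegative. By Jensen's inequality, its conditional mean is at most $\epsilon-g_j(x^\circ)\le s_j$. Markov's inequality shows that the event

$$\mathcal V_j=\{\text{a point }\hat x\text{ is returned and }g_j(\hat x)+2s_j>\epsilon\}$$

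has probability $p\ge(1-\delta)/2\ge0.45$. If $g_j$ is replaced by $g_j+2s_j$, the same event has probability $p'\le\delta$ by (ii).

Only zeroth-order calls to $g_j$ distinguish the two instances, and each has relative entropy $2s_j^2/\nu_j^2$. Let $N_j$ be their number. Apply the chain rule and the data-processing inequality to the first $t$ calls, and let $t\to\infty$. This gives

$$\frac{2s_j^2}{\nu_j^2}\,\mathbb E[N_j]\ge p\log\frac1{p'}-\log2\ge\frac17\log\frac1\delta,$$

where the last step uses $\delta\le0.1$. Sum over $j$, and note that $\sum_j\nu_j^2/s_j^2\ge\mathcal H(\epsilon)$. □

**Remark** By Proposition 7, (SA-AL) has properties (i) and (ii). Consider the regime in which $\nu_j\ge GD\ge|g_j|$ on $\mathcal X$ and $\lambda^*\ne0$. There $c_j(s_j(x))=\mathcal O(\nu_j^2/s_j(x)^2)$. For $x\in\mathcal X_\epsilon$, (2) gives $\sum_j\lambda_j^*s_j(x)\le(1+2\|\lambda^*\|_1)\epsilon$, so some $s_j(x)$ is at most $(2+1/\|\lambda^*\|_1)\epsilon$. If $\|\lambda^*\|_1$ is of constant order, it follows that $\mathcal C(\epsilon)=\mathcal O(\mathcal H(\epsilon))$. The *total* cost of (SA-AL) is then optimal on each such Gaussian instance, up to logarithms.

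The second bound covers the remaining terms of $\mathcal C(\epsilon)$. It adapts the chain construction of Carmon et al. (2021).

**Proposition 12 (Lower bound for a slack profile)** There is a universal $c>0$ with the following property. Let $s_1,\dots,s_m\in[\epsilon,cGD]$. Consider the instances, in all dimensions, that have exact constraint oracles, the multiplier $\lambda^*=0$, and an optimal solution with $g_j(x^*)\le-s_j$ for all $j$. If an algorithm returns an $\epsilon$-solution within $N$ calls with probability at least $0.9$ on each of them, then

$$N\ge c\Big(\kappa^2+\frac1{\log\kappa}\sum_j(GD/s_j)^{2/3}\Big).$$

*Proof.* With constant constraints, $N=\Omega(\kappa^2)$ is the classical lower bound for convex minimization from stochastic subgradients (Nemirovski and Yudin 1983).

For the second term, scale so that $G=1$ and $\mathcal X$ is the unit ball. Some class $\{j:d\le s_j<2d\}$ with $d\ge\epsilon$ carries an $\Omega(1/\log\kappa)$ share of the sum. Let $m'$ be its size and let $l=\lfloor(14d)^{-2/3}\rfloor$, which is positive for small $c$. It suffices to prove $N=\Omega(m'l)$. If $m'<2l$, then $m'l=\mathcal O(\kappa^{4/3})$ and we are done.

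Otherwise, draw distinct indices $j_1,\dots,j_l$ uniformly from the class. Draw independent uniform sign vectors $u_1,\dots,u_l$, scaled to unit norm, on disjoint blocks of $n'$ coordinates. Set $f=0$ and

$$g_{j_q}(x)=\tfrac12\big[u_{q-1}^\top x-u_q^\top x-d\big]_+-2d,$$

where $u_0^\top x$ stands for the constant $l^{-1/2}$. The other constraints are constant, equal to $-2d$ inside the class and $-s_j$ outside it. The point $l^{-1/2}\sum_qu_q$ has the required slacks. Every $\epsilon$-solution satisfies $u_l^\top x\ge l^{-1/2}-7dl\ge7d$.

Run the algorithm for $N$ calls against a simulated oracle. After $j_1,\dots,j_q$ have been discovered, this oracle treats $g_{j_{q+2}},\dots,g_{j_l}$ as the constant $-2d$ and is truthful otherwise. A call to $j_{q+1}$ discovers that index.

Every query point, and the output, is independent of the vectors that are undiscovered when it is chosen. Take $n'$ large. By Chebyshev's inequality, with probability at least $0.99$ all these points have inner product less than $d/2$ in absolute value with all such vectors. On that event the simulation agrees with the true oracle, and success requires all $l$ discoveries.

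Given the earlier discoveries, the next index is uniform over at least $m'/2$ candidates. It is found within $m'/32$ calls with probability at most $1/16$. If $N\le m'l/64$, at least $l/2$ discoveries must be this fast. By Markov's inequality, this has probability at most $1/8$. The success probability is then at most $0.135$, a contradiction. □

## 4 CONCLUDING REMARKS

For convex programs with nonsmooth stochastic constraints, the statistical cost of finding an $\epsilon$-solution is essentially that of verifying the feasibility of the easiest one. An AL scheme with constraint-specific tolerances attains this cost, while controlling primal suboptimality, infeasibility and, given a multiplier bound, dual suboptimality.

The guarantees are for a new scheme, not for the iterates of Zhang and Shanbhag (2024). The improvement over the $\mathcal O(\epsilon^{-2})$ primal-dual methods concerns the model in which constraints are sampled individually. Our constants and logarithmic powers are large, and we make no claim of practical efficiency. A known bound $\Lambda\ge\max\{1,\|\lambda^*\|_1\}$ removes the factor $(1+\|\lambda^*\|_1)^2$ if one works with $f/\Lambda$ and accepts objective accuracy $\Lambda\epsilon$. We have not determined whether this factor is necessary in general.
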